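\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\la{\lambda}
\newcommand\eps{\varepsilon}
\newcommand\norm[1]{\|#1\|}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\sump{\sideset{}{'}\sum}
\newcommand\R{\mathbb{R}}

\begin{document}

\title{The inertial Levenberg-Marquardt method with non-summable inertia:
convergence, regularization and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inertial Levenberg-Marquardt method for nonlinear ill-posed equations is
known to converge when a safeguard makes its extrapolation steps summable. We
prove strong convergence for exact data and semi-convergence for noisy data
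without this safeguard. For continuously differentiable operators satisfying the
weak tangential cone condition, every inertial parameter $\alpha<1$ is locally
admissible. Without smoothness, the largest cone constant that guarantees
convergence is $(2+o(1))\sqrt{1-\alpha}$ as $\alpha\to1$. The Lagrange
multipliers may decay geometrically, in which case the discrepancy principle
stops the iteration after $O(|\log\delta|)$ steps.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real Hilbert spaces. We want to recover a solution $x\in X$ of
a nonlinear ill-posed equation
\begin{equation}\label{eq:ip}
F(x)=y
\end{equation}
from data $y^\delta\in Y$ with $\norm{y^\delta-y}\le\delta$, where the noise level
$\delta\ge0$ is known. The inertial Levenberg-Marquardt (inLM) method of
Leit\~ao, Lorenz, Rabelo and Winkler \cite{LLRW} starts from $x_{-1}=x_0$ and
computes
\begin{equation}\label{eq:inLM}
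w_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad
x_{k+1}=w_k+(A_k^*A_k+\la_kI)^{-1}A_k^*\big(y^\delta-F(w_k)\big).
\end{equation}
Here $A_k=F'(w_k)$, the $\alpha_k\in[0,1)$ are inertial parameters and the
$\la_k>0$ are Lagrange multipliers.

\subsection{State of the art}

\paragraph{The Levenberg-Marquardt (LM) method}
This is the case $\alpha_k\equiv0$. Rules that choose $\la_k$ a posteriori were
analyzed by Hanke \cite{Han97} and by Leit\~ao, Margotti and Svaiter \cite{LMS}.
For multipliers that are fixed in advance and decay geometrically, Jin
\cite{Jin10} proved the regularization property and a logarithmic bound on the
stopping index. Clason and Nhu \cite{CN} extended this to non-smooth operators.
Both of the latter papers assume a factorization $F'(x)=Q(x,x')F'(x')$ with $Q$
close to the identity, or its non-smooth analogue.

\paragraph{Inertial iterative methods}
The inertial proximal method is due to Alvarez and Attouch \cite{AA01}, and it
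was applied to linear ill-posed problems in \cite{RLM}. The work closest to ours
is \cite{LLRW}. Its Theorems~2.9 and~2.15 give convergence and semi-convergence
of \eqref{eq:inLM} for a $C^1$ operator satisfying the weak tangential cone
condition (wTCC). They require the $\la_k$ to be bounded above and bounded away
from zero, and the $\alpha_k$ to be non-increasing and truncated so that
\begin{equation}\label{eq:safe}
\alpha_k\norm{x_k-x_{k-1}}\le\theta_k,\qquad \textstyle\sum_k\theta_k<\infty .
\end{equation}
The resulting bound on the stopping index is $O(\delta^{-2})$. Under
\eqref{eq:safe} the method is a summable perturbation of the LM method. The
constant inertial parameters used in the experiments of \cite{LLRW} are not
covered.

Related methods are restricted in similar ways. Summability is assumed for
two-point gradient methods \cite{HR17} and for the recent Anderson-accelerated
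Landweber iteration \cite{GLT}. The heavy ball method of Jin and Huang \cite{JH}
computes its momentum from the iterates and the cone constant, so as to force a
monotone error. Hubmer and Ramlau \cite{HR18} treat a prescribed momentum, but
assume that the residual functional is locally convex.

\subsection{Contribution}

We analyze the unmodified iteration \eqref{eq:inLM} with inertial parameters that
can be prescribed in advance. The main results are Theorems~\ref{th:conv},
\ref{th:semi} and~\ref{th:sharp}. With $\eta$ denoting the constant in the wTCC,
they give the following.

\begin{itemize}
\item \emph{Every $\alpha<1$ is admissible.} Let $F$ be $C^1$, let $\eta<1$ and
let $\la_k\equiv\la>0$ be arbitrary. Then the method converges locally, and
regularizes, for every sequence $\alpha_k\in[0,\alpha]$.

\item \emph{A sharp threshold.} Let $F$ satisfy only the wTCC, possibly with a
substitute for $F'$. Then a constant $\alpha$ yields convergence when
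$\eta\le\min\{\frac1{20},\frac15\sqrt{1-\alpha}\}$. For $\alpha$ near $1$ the
factor $\frac15$ can be replaced by any number below $2$, and by no number
above~$2$.

\item \emph{Logarithmically many steps.} Below the threshold the $\la_k$ may tend
to zero geometrically, with a ratio close enough to $1$. The stopping index is
then $O(|\log\delta|)$. No factorization of the derivative is needed.
\end{itemize}

We also cover the safeguarded method, without monotonicity of $(\alpha_k)$ and
without differentiability. An extension of this kind is conjectured in
\cite[Remark~3.1]{LLRW}.

The proofs couple the distance to a solution with an energy built from linearized
residuals. Comparing consecutive iterates gives the order $\sqrt{1-\alpha}$. To
reach the constant $2$ we apply the wTCC to iterates $j$ steps apart, forwards
and backwards, and let $j\to\infty$.

Several ideas come from earlier work. The distance recursion is that of
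\cite{AA01,LLRW}, with weights as in Attouch and Cabot \cite{AC18}. Comparison
with an iterate of least residual goes back to \cite{HNS95}. Stability arguments
along subsequences appear in \cite{CN,LMS}. Inequalities between distant iterates
are familiar from the Zames-Falb multipliers used in \cite{LRP}, and rotating
planar orbits serve as counterexamples for momentum methods in \cite{GTD}.

\subsection{Outline}

Section~\ref{sec:method} contains the analysis. One-step estimates are derived in
Section~\ref{ssec:desc} and combined in Section~\ref{ssec:key}. Exact data are
treated in Section~\ref{ssec:conv} and noisy data in Section~\ref{ssec:reg}. In
Section~\ref{sec:sharp} we construct a divergent example and determine the
threshold. Section~\ref{sec:final} discusses the scope of the results.

\section{The inLM method with non-summable inertia}\label{sec:method}

Let $x^\star$ solve \eqref{eq:ip}, and let $F$ be defined on the open ball
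$B=B_\rho(x^\star)$, where $0<\rho\le\infty$. Fix a positive sequence $(\la_k)$
and a discrepancy parameter $\tau>1$, and write $t_k:=1/\la_k$. We assume the
following throughout this section.

\begin{itemize}
\item[(A1)] Operators $A(x)\in\mathcal L(X,Y)$ with $\norm{A(x)}\le C$ are given
for $x\in B$, where $C>0$.
\item[(A2)] There is $\eta\in[0,1)$ such that
\[
\norm{F(x')-F(x)-A(x)(x'-x)}\le\eta\,\norm{F(x')-F(x)},\qquad x,x'\in B .
\]
\item[(A3)] $\sum_kt_k=\infty$, \ $\alpha_k\in[\underline\alpha,\alpha]\subset[0,1)$,
\ and \ $\bar\eta:=\eta+(1+\eta)/\tau<1$.
\end{itemize}

From (A2) we get
\begin{equation}\label{eq:equiv}
(1-\eta)\norm{F(x')-F(x)}\le\norm{A(x)(x'-x)}\le(1+\eta)\norm{F(x')-F(x)} .
\end{equation}
In particular $F$ is Lipschitz with constant $C/(1-\eta)$. The main theorems hold
in \emph{each one} of the following four regimes.

\begin{itemize}
\item[(R1)] \emph{Explicit regime.} We have $\eta\le\frac1{20}$ and
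$t_{k+1}\le\kappa t_k$ with $1\le\kappa\le1.1$, and
\[
(\kappa-1+40\eta^2)\,\max\Big\{\frac{\alpha}{1-\alpha},\,25\bar\eta\Big\}
<2(1-\bar\eta)\,\frac{1-\alpha}{1-\underline\alpha}.
\]
\item[(R2)] \emph{Near-critical regime.} For some $0<\gamma<2\sqrt{1-1/\tau}$ and
$0<\eps\le\eps_0$,
\[
\alpha_k\equiv\alpha=1-\eps,\qquad \eta\le\gamma\sqrt\eps,\qquad
1\le t_{k+1}/t_k\le1+\eps^2 .
\]
Here $\eps_0=\eps_0(\gamma,\tau)>0$ is the number given by Lemma~\ref{lem:sharp}.
\item[(R3)] \emph{Smooth regime.} We have $t_k\le T$, $t_{k+1}\le(1+\omega)t_k$ and
\begin{equation}\label{eq:omega}
\norm{F(x')-F(x)-A(x)(x'-x)}\le\omega\norm{x'-x}\ \text{ on }B,\qquad
\omega:=\frac{(1-\alpha)^2(1-\bar\eta)}{40(1+T+TC^2)} .
\end{equation}
\item[(R4)] \emph{Safeguarded regime.} We have $\la_k\ge qC^2/(1-q)$ for some
$q\in(\bar\eta,1)$, and \eqref{eq:safe} holds for a fixed sequence $(\theta_k)$.
\end{itemize}

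We put $\Theta_k:=\sum_{i\ge k}\theta_i$ in (R4) and $\Theta_k:=0$ otherwise.

\begin{remark}[On the regimes]\label{rem:reg}
a) For exact data the iteration does not depend on $\tau$, so $\tau$ may be taken
arbitrarily large.

b) With $\eta=\frac1{20}$ and $\tau=5$, regime (R1) admits
$\la_k=\la_0/1.1^k$ together with any constant $\alpha_k\equiv\alpha\le0.85$.

c) If $F$ is $C^1$ and $A=F'$, then \eqref{eq:omega} holds after decreasing
$\rho$. Thus (R3) applies locally for all $\eta<1$, all $\alpha<1$ and all
constant multipliers.

d) Regime (R4) contains the parameter choices of \cite{LLRW}. The inequality
$q>\bar\eta$ is their condition $\tau>(1+\eta)/(q-\eta)$.
\end{remark}

\subsection{Description of method}\label{ssec:desc}

One algorithm serves for $\delta=0$ and $\delta>0$, and we omit the superscript
$\delta$ on the iterates.

\begin{center}
\fbox{\parbox{13.5cm}{
\textbf{Algorithm 1.} Choose $x_0\in B$ and set $x_{-1}:=x_0$. For $k=0,1,\dots$

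\smallskip
\quad[1] choose $\alpha_k\in[\underline\alpha,\alpha]$ and set
$w_k:=x_k+\alpha_k(x_k-x_{k-1})$, \ $A_k:=A(w_k)$;

\smallskip
\quad[2] if $\norm{F(w_k)-y^\delta}\le\tau\delta$, set $k^*:=k$, return $w_{k^*}$
and stop;

\smallskip
\quad[3] set $s_k:=(A_k^*A_k+\la_kI)^{-1}A_k^*(y^\delta-F(w_k))$ and
$x_{k+1}:=w_k+s_k$.
}}
\end{center}

We set $k^*=\infty$ if the algorithm does not stop. We use the notation
\begin{gather*}
v_k:=x_k-x_{k-1},\qquad r_k:=F(w_k)-y^\delta,\qquad p_k:=F(x_k)-y^\delta,\\
\ell_k(z):=r_k+A_k(z-w_k),\qquad L_k:=\ell_k(x_k),\qquad D_k:=\ell_k(x_{k+1}),\\
P_k:=t_k\norm{D_k}^2,\qquad Q_k:=t_k\norm{r_k}^2-P_k .
\end{gather*}
Then $v_{k+1}=\alpha_kv_k+s_k$, and for all $z\in X$
\begin{equation}\label{eq:w}
\norm{w_k-z}^2=(1+\alpha_k)\norm{x_k-z}^2-\alpha_k\norm{x_{k-1}-z}^2
+\alpha_k(1+\alpha_k)\norm{v_k}^2 .
\end{equation}
For $w_k,z\in B$, (A2) and \eqref{eq:equiv} give
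\begin{equation}\label{eq:lin}
\norm{F(z)-y^\delta-\ell_k(z)}\le\eta\norm{F(z)-F(w_k)}
\le\frac{\eta}{1-\eta}\norm{\ell_k(z)-r_k}.
\end{equation}
From now on $\hat x$ denotes an arbitrary solution of \eqref{eq:ip} in $B$.

\begin{lemma}\label{lem:basic}
Let $k<k^*$ and $w_k,x_{k+1}\in B$. Then:
\begin{itemize}
\item[a)] $s_k=-t_kA_k^*D_k$ and $Q_k=t_k\norm{D_k-r_k}^2+2\norm{s_k}^2$.
\item[b)] $\norm{w_k-z}^2=\norm{x_{k+1}-z}^2+\norm{s_k}^2
+2t_k\ip{D_k}{D_k-\ell_k(z)}$ for all $z\in X$.
\item[c)] $\norm{\ell_k(\hat x)}\le\bar\eta\norm{r_k}$ and
$(1-\bar\eta)\norm{r_k}\le C\norm{w_k-\hat x}$.
\item[d)] $\norm{p_{k+1}}\le\norm{r_k}/(1-\eta)$.
\item[e)] For all $z\in B$,
\begin{equation}\label{eq:closed}
\norm{s_k}^2\le t_k\norm{r_k}^2,\qquad
|\ip{s_k}{z-w_k}|\le2t_k\norm{r_k}\,\norm{F(z)-F(w_k)} .
\end{equation}
\end{itemize}
The assumption $x_{k+1}\in B$ is needed only in d).
\end{lemma}

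\begin{proof}
The first identity in a) is Step [3]. It gives $t_k\ip{D_k}{A_ks_k}=-\norm{s_k}^2$,
and the second identity follows by squaring $r_k=D_k-A_ks_k$. In particular,
$\norm{D_k}$ and $\norm{D_k-r_k}$ are at most $\norm{r_k}$.

For b), square $w_k-z=(x_{k+1}-z)-s_k$ and use $A_k(x_{k+1}-z)=D_k-\ell_k(z)$.
For c), \eqref{eq:lin} gives
$\norm{\ell_k(\hat x)}\le\delta+\eta(\norm{r_k}+\delta)$. Now use
$\tau\delta<\norm{r_k}$ and $r_k-\ell_k(\hat x)=A_k(w_k-\hat x)$.
Assertion d) follows from \eqref{eq:lin} with $z=x_{k+1}$, and e) follows from a)
and \eqref{eq:equiv}.
\end{proof}

We call $[m,n]$, with $0\le m<n$, an \emph{admissible segment} of a run if the
algorithm has not stopped before index $n$ and $x_k,w_k\in B$ for $m\le k\le n$.
On such a segment define weights backwards by
\[
\pi_{n-1}:=\frac1{1-\alpha},\qquad \pi_{k-1}:=1+\alpha_k\pi_k\quad(m\le k<n).
\]
By induction, $(1-\underline\alpha)^{-1}\le\pi_k\le(1-\alpha)^{-1}$. For
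$m\le k\le n$ put
\begin{equation}\label{eq:Phi}
\Phi_k:=\norm{x_k-\hat x+(\pi_{k-1}-1)v_k}^2-\pi_{k-1}(\pi_{k-1}-1)\norm{v_k}^2 .
\end{equation}

\begin{lemma}[Distance]\label{lem:dist}
On an admissible segment, for $m\le k<n$,
\begin{equation}\label{eq:dist}
\Phi_{k+1}-\Phi_k\le\pi_k\big[\alpha_k(1+\alpha_k)\norm{v_k}^2
-2(1-\bar\eta)P_k+\bar\eta Q_k\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi_k=\norm{x_k-\hat x}^2$. Expanding \eqref{eq:Phi} gives
$\Phi_k=\varphi_{k-1}+\pi_{k-1}(\varphi_k-\varphi_{k-1})$. Hence, by \eqref{eq:w},
\begin{align*}
\Phi_{k+1}-\Phi_k
&=\pi_k\big[\varphi_{k+1}-\varphi_k-\alpha_k(\varphi_k-\varphi_{k-1})\big]\\
&=\pi_k\big[\alpha_k(1+\alpha_k)\norm{v_k}^2+\varphi_{k+1}-\norm{w_k-\hat x}^2\big].
\end{align*}
By Lemma~\ref{lem:basic} b) and c),
\begin{equation}\label{eq:gain}
\varphi_{k+1}-\norm{w_k-\hat x}^2\le-2P_k+2\bar\eta\,t_k\norm{D_k}\norm{r_k}.
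\end{equation}
Finally, $2t_k\norm{D_k}\norm{r_k}\le2P_k+Q_k$.
\end{proof}

The next lemma controls the positive terms in \eqref{eq:dist}, and so takes the
place of the safeguard. We write $f\asymp g$ if each of $f,g$ is bounded by a
constant multiple of the other.

\begin{lemma}[Energy]\label{lem:energy}
Let $[m,n]$ be admissible. In both cases below,
\begin{equation}\label{eq:energy}
E_{k+1}+\sigma(1-\alpha_k^2)\norm{v_k}^2+\nu Q_k\le E_k+\xi P_k,\qquad m\le k<n,
\end{equation}
and $\norm{v_k}^2\le E_k\asymp\norm{v_k}^2+t_k(\norm{r_k}^2+\norm{p_k}^2)$ for
$m\le k\le n$.

\smallskip\noindent
a) Let $\eta\le\frac1{20}$ and $t_{k+1}\le\kappa t_k$ with $1\le\kappa\le1.1$. Put
\[
a_k:=\norm{D_k-L_k},\quad b_k:=\norm{r_k-L_k},\quad S_k:=(2a_k^2+b_k^2)^{1/2},\quad
E_k:=\norm{v_k}^2+t_k\big(\norm{L_k}^2+\tfrac13b_k^2\big).
\]
Then one can take $\sigma=1$, $\nu=\frac1{25}$ and $\xi=\kappa-1+40\eta^2$. The
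constants in $\asymp$ are absolute, and moreover
\begin{equation}\label{eq:energyS}
E_{k+1}+(1-\alpha_k^2)\norm{v_k}^2+\norm{s_k}^2+0.06\,t_kS_k^2\le E_k+\xi P_k .
\end{equation}
b) Let (R3) hold and put $E_k:=\norm{v_k}^2+t_k\norm{L_k}^2$. Then one can take
$\sigma=\frac12$, $\nu=(4+2TC^2)^{-1}$ and $\xi=3\omega$. The constants in
$\asymp$ depend only on $C$ and $T$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:basic} b) with $z=x_k$ reads
\begin{equation}\label{eq:id}
\norm{v_{k+1}}^2+\norm{s_k}^2+P_k+t_k\norm{D_k-L_k}^2
=\alpha_k^2\norm{v_k}^2+t_k\norm{L_k}^2 .
\end{equation}

\noindent\textbf{Assertion a).}
By \eqref{eq:equiv}, $(1-\eta)\norm{r_k-p_k}\le b_k\le(1+\eta)\norm{r_k-p_k}$,
which gives the claimed equivalence. Now drop the index $k$ from $a_k,b_k,S_k$.
We have $\norm{D_k-r_k}\le a+b$ and $\ell_k(w_{k+1})=D_k+\alpha_{k+1}(D_k-L_k)$.
Thus \eqref{eq:lin}, with $z=x_{k+1}$ and $z=w_{k+1}$, yields
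\[
\norm{p_{k+1}-D_k}\le\tfrac{20}{19}\eta(a+b),\qquad
\norm{r_{k+1}-\ell_k(w_{k+1})}\le\tfrac{20}{19}\eta(2a+b).
\]
Consequently $\norm{r_{k+1}-p_{k+1}}\le(22a+2b)/19$. At the point $w_{k+1}$, (A2)
gives $\norm{L_{k+1}-p_{k+1}}\le\eta\norm{r_{k+1}-p_{k+1}}$. With the
Cauchy-Schwarz inequality we obtain
\[
\norm{L_{k+1}-D_k}\le\eta\,\frac{42a+22b}{19}\le2\eta S,\qquad
b_{k+1}^2\le\Big(\frac{21}{380}\Big)^2\,24\,(22a^2+2b^2).
\]
Since $\kappa\le1.1$ and $\eta\le\frac1{20}$, it follows that
\begin{align*}
\tfrac\kappa3b_{k+1}^2&\le0.6a^2+0.1b^2\le a^2+\tfrac13b^2-0.2S^2,\\
\kappa\norm{L_{k+1}}^2&\le\kappa\norm{D_k}^2+4.4\eta\norm{D_k}S+0.011S^2
\le(\kappa+40\eta^2)\norm{D_k}^2+0.132S^2 .
\end{align*}
Hence $E_{k+1}\le\norm{v_{k+1}}^2+(1+\xi)P_k+t_k(a^2+\frac13b^2-0.06S^2)$, and
\eqref{eq:id} gives \eqref{eq:energyS}. By Lemma~\ref{lem:basic} a),
$Q_k\le\frac32t_kS^2+2\norm{s_k}^2$, so \eqref{eq:energy} follows.

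\smallskip\noindent\textbf{Assertion b).}
The equivalence follows from $\norm{r_k-L_k}\le C\norm{v_k}$,
$\norm{p_k-L_k}\le\omega\norm{v_k}$ and $t_k\le T$. Applying \eqref{eq:omega} at
$w_k$ and at $w_{k+1}$, both times with $x'=x_{k+1}$, we get
\[
\norm{L_{k+1}-D_k}\le\omega(\norm{s_k}+\norm{v_{k+1}})
\le\omega(2\norm{s_k}+\norm{v_k}).
\]
As $(f+\omega g)^2\le(1+\omega)(f^2+\omega g^2)$ and $\omega\le1$, this implies
\[
t_{k+1}\norm{L_{k+1}}^2\le(1+3\omega)P_k+20T\omega(\norm{s_k}^2+\norm{v_k}^2).
\]
Here $20T\omega\le\frac12(1-\alpha^2)$. By \eqref{eq:id},
$E_{k+1}+\frac12(1-\alpha_k^2)\norm{v_k}^2+\frac12\norm{s_k}^2\le E_k+3\omega P_k$.
It remains to note that $Q_k\le(2+TC^2)\norm{s_k}^2$.
\end{proof}

\subsection{A uniform estimate}\label{ssec:key}

We measure the error at index $k$ by
\[
I_k=I_k(\hat x):=\norm{x_k-\hat x}^2+\norm{v_k}^2
+t_k\big(\norm{r_k}^2+\norm{p_k}^2\big)+\Theta_k^2 .
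\]
Our aim is to show that $I_k$ can grow only by a bounded factor. The
near-critical regime needs a separate argument, which we give first.

\begin{lemma}\label{lem:sharp}
Let $\tau>1$ and $0<\gamma<2\sqrt{1-1/\tau}$. There is a positive
$\eps_0\le\min\{\frac14,(20\gamma)^{-2}\}$, depending only on $\gamma$ and $\tau$,
such that under (R2) every admissible segment satisfies
\[
\sum_{k=m}^{n-1}P_k\le\eps^{-2}I_m .
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of problems, solutions $\hat x$ and admissible
segments, with $\eps\to0$, that violate the inequality. Shift indices so that
$m=0$; the vector $v_0$ need not vanish. Multiplying the norms of $X$ and $Y$,
and also $\delta$ and $\rho$, by a common factor does not change the iteration.
We may therefore assume
\[
\sum_{k<n}P_k=1,\qquad I_0<\eps^2 .
\]
The symbols $O$ and $o$ refer to this sequence. Constants in $O$ depend only on
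$\gamma$. Terms $o(\cdot)$ may also depend on index shifts, which are kept fixed
as $\eps\to0$.

\smallskip\noindent\textbf{Step 1: rough bounds.}
Lemma~\ref{lem:energy} a) applies with $\kappa=1+\eps^2$, so $\xi=O(\eps)$.
Summing \eqref{eq:energyS} gives
\begin{equation}\label{eq:rough}
\max_{k\le n}E_k+\sum_{k<n}\big(\eps\norm{v_k}^2+\norm{s_k}^2+t_kS_k^2+Q_k\big)
=O(\eps).
\end{equation}
Put $u_k:=\sqrt{t_k}\,p_k$ and $e_k:=\norm{p_{k+1}-r_k}$. By \eqref{eq:equiv} and
\eqref{eq:lin},
\[
e_k\le2S_k,\qquad\norm{p_k-r_k}\le2S_k,\qquad\norm{p_{k+1}-D_k}\le\eta e_k .
\]
Also $v_{k+1}-v_k=s_k-\eps v_k$. Hence both sequences $z=u$ and $z=v$ satisfy
\begin{equation}\label{eq:z}
\max_{k\le n}\norm{z_k}^2=O(\eps),\qquad\sum_{k\le n}\norm{z_k}^2=O(1),\qquad
\sum_{k<n}\norm{z_{k+1}-z_k}^2=O(\eps).
\end{equation}

\noindent\textbf{Step 2: choice of the endpoints.}
We have $P_k\le t_k\norm{r_k}^2=O(E_k)=O(\eps)$, and therefore $1/n=O(\eps)$. Let
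$h=\lfloor\eps^{-1/4}\rfloor$. Divide the last $2h^2$ indices $k<n$ into $h$
blocks of length $2h$. By \eqref{eq:z}, on one of these blocks, say
$N-h\le k<N+h$, the sum of $\norm{u_{k+1}-u_k}^2+\norm{v_{k+1}-v_k}^2$ is
$O(\eps/h)$. Moreover $\sum_{k<N}P_k=1-O(h^2\eps)=1-o(1)$.

At the other end, $E_{k+1}\le(1+O(\eps))E_k$ shows that $E_k=O(\eps^2)$ for
$k\le2h$. Thus, for $z\in\{u,v\}$ and every fixed integer $i$,
\begin{equation}\label{eq:ends}
\norm{z_{h+i}}=o(\sqrt\eps),\qquad\norm{z_{N+i}-z_N}=o(\sqrt\eps).
\end{equation}
Let $\sum'$ denote summation over $h\le k\le N$, and define
\[
R_z(j):=\sump\norm{z_{k+j}-z_k}^2,\qquad V:=\sump\norm{v_k}^2,\qquad
H:=\eps V+\tfrac12\norm{v_N}^2+\tfrac12\norm{u_N}^2 .
\]
By \eqref{eq:z}, $R_z(j)=O(j^2\eps)$ and $H=O(\eps)$. A fixed shift of the
summation range changes only a fixed number of terms at each end. So
\eqref{eq:z} and \eqref{eq:ends} give, for fixed integers $i,l$,
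\begin{align*}
\sump\norm{z_{k+i}}^2&=\sump\norm{z_k}^2+i\norm{z_N}^2+o(\eps),\\
\sump\norm{z_{k+i}-z_{k+l}}^2&=R_z(|i-l|)+o(\eps).
\end{align*}
By polarization,
\begin{equation}\label{eq:pol}
\sump\ip{z_{k+i}}{z_{k+l}}=\sump\norm{z_k}^2+\frac{i+l}2\norm{z_N}^2
-\frac12R_z(|i-l|)+o(\eps).
\end{equation}

\noindent\textbf{Step 3: a lower bound for $H$.}
Here $\pi_k\equiv1/\eps$. By \eqref{eq:Phi}, $\eps\Phi_0\le2I_0/\eps\le2\eps$ and
$\eps\Phi_N\ge-\norm{v_N}^2/\eps$. Multiply \eqref{eq:dist} by $\eps$ and sum over
$k<N$. Since $\bar\eta\to1/\tau$, $\sum Q_k=O(\eps)$ and
$\sum_{k<h}\norm{v_k}^2=o(1)$, we get
\begin{equation}\label{eq:Hlow}
1-\frac1\tau\le V+\frac{\norm{v_N}^2}{2\eps}+o(1)\le\frac H\eps+o(1).
\end{equation}

\noindent\textbf{Step 4: the cone condition at distance $j$.}
Fix $j\ge1$, and let $h\le k\le N$ and $i=k\pm j$. By Lemma~\ref{lem:basic} a),
\[
-\ip{s_{k-1}}{x_i-x_k}=t_{k-1}\ip{D_{k-1}}{\ell_{k-1}(x_i)-D_{k-1}} .
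\]
By \eqref{eq:lin}, $\norm{\ell_{k-1}(x_i)-p_i}\le\eta(\norm{p_i-p_k}+e_{k-1})$ and
$\norm{D_{k-1}-p_k}\le\eta e_{k-1}$. Therefore
\begin{multline*}
\big|\ip{s_{k-1}}{x_i-x_k}+t_{k-1}\ip{p_k}{p_i-p_k}\big|\\
\le\eta\,t_{k-1}\big[(\norm{D_{k-1}}+e_{k-1})\norm{p_i-p_k}
+2e_{k-1}\norm{D_{k-1}}\big].
\end{multline*}
We sum over $k$ and apply the Cauchy-Schwarz inequality, using $\sum P_k=1$ and
$\sum t_ke_k^2=O(\eps)$. For $|l-k|\le j$ we have
$\sqrt{t_{k-1}}\,p_l=(1+O(j\eps^2))u_l$. Since $\sum\norm{u_k}^2=O(1)$, replacing
these vectors by $u_l$ costs $o(\eps)$. It follows that
\[
\Sigma_\pm:=\sump\big[\ip{s_{k-1}}{x_{k\pm j}-x_k}+\ip{u_k}{u_{k\pm j}-u_k}\big]
\]
satisfies
\begin{equation}\label{eq:Sig1}
|\Sigma_\pm|\le\gamma\sqrt{\eps R_u(j)}+c_0\eps+o(\eps).
\end{equation}
The term $c_0\eps$ bounds $2\eta\sum t_ke_k\norm{D_k}$, so $c_0$ does not depend
on $j$.

Next we evaluate $\Sigma_\pm$. From $s_{k-1}=v_k-v_{k-1}+\eps v_{k-1}$ and
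\eqref{eq:pol} we get, for each fixed integer $l$,
\[
\sump\ip{s_{k-1}}{v_{k+l}}
=\eps V+\tfrac12\norm{v_N}^2+\tfrac12\big[R_v(|l+1|)-R_v(|l|)\big]+o(\eps).
\]
Now use $x_{k+j}-x_k=\sum_{l=1}^jv_{k+l}$ and
$x_{k-j}-x_k=-\sum_{l=1-j}^0v_{k+l}$, and apply \eqref{eq:pol} to $u$. This gives
\begin{equation}\label{eq:Sig2}
\Sigma_\pm=\pm jH+\tfrac12\big[R_v(j\pm1)-R_v(1)-R_u(j)\big]+o(\eps).
\end{equation}

\noindent\textbf{Step 5: first $\eps\to0$, then $j\to\infty$.}
Along a diagonal subsequence, $H/\eps\to\bar H$, $R_v(j)/\eps\to g_j^2$ and
$R_u(j)/\eps\to f_j^2$ for all $j\ge0$, with $\bar H,g_j,f_j\ge0$. We have
$g_0=0$, and $|g_{j+1}-g_j|\le g_1$ by Minkowski's inequality. By \eqref{eq:Sig1}
and \eqref{eq:Sig2},
\[
\big|\pm j\bar H+\tfrac12(g_{j\pm1}^2-g_1^2-f_j^2)\big|\le\gamma f_j+c_0,
\qquad j\ge1 .
\]
The lower sign gives $f_j^2\le g_{j-1}^2+2\gamma f_j+2c_0$, and hence
$f_j\le g_{j-1}+c_1$. Subtracting the expression with the lower sign from the one
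with the upper sign then gives
\[
2j\bar H+\tfrac12(g_{j+1}^2-g_{j-1}^2)\le2\gamma g_{j-1}+c_2 ,
\]
with $c_1,c_2$ independent of $j$. Summing over $1\le j\le J$, we obtain
\[
J(J+1)\bar H+\tfrac12(g_{J+1}^2+g_J^2-g_1^2)\le2\gamma\sum_{j<J}g_j+c_2J .
\]
Let $g:=\limsup_Jg_J/J\le g_1$. Divide by $J^2$ and let $J\to\infty$ along a
sequence with $g_J/J\to g$. The result is $\bar H+g^2\le\gamma g$. Thus
$\bar H\le\gamma^2/4<1-1/\tau$, which contradicts \eqref{eq:Hlow}.
\end{proof}

\begin{propo}\label{prop:key}
Let one of (R1)--(R4) hold. There is $M\ge1$ such that every admissible segment
and every solution $\hat x\in B$ satisfy
\begin{equation}\label{eq:key}
I_n+\sum_{k=m}^{n-1}t_k\norm{r_k}^2\le M\,I_m .
\end{equation}
The constant $M$ depends only on $C,\eta,\tau,\underline\alpha,\alpha$ and on the
parameter $\kappa$, $\gamma$, $T$ or $q$ of the regime.
\end{propo}

\begin{proof}
\textbf{Regimes (R1) and (R3).} The constants of Lemma~\ref{lem:energy} satisfy
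\[
\xi\mu<2(1-\bar\eta)\frac{1-\alpha}{1-\underline\alpha},\qquad
\mu:=\max\Big\{\frac{\alpha}{\sigma(1-\alpha)},\frac{\bar\eta}{\nu}\Big\}.
\]
In (R1) this is the hypothesis, and in (R3) it follows from the value of
$\omega$. Choose $K>\mu/(1-\alpha)$ with
$K\xi<2(1-\bar\eta)/(1-\underline\alpha)$, and add $K$ times \eqref{eq:energy} to
\eqref{eq:dist}. We have $\pi_k\alpha_k(1+\alpha_k)\le K\sigma(1-\alpha_k^2)$,
while $2(1-\bar\eta)\pi_k-K\xi$ and $K\nu-\bar\eta\pi_k$ are bounded below by some
$c>0$. Hence
\[
\Phi_{k+1}+KE_{k+1}+c\,t_k\norm{r_k}^2\le\Phi_k+KE_k .
\]
Since $\pi_{k-1}(\pi_{k-1}-1)\le\alpha/(1-\alpha)^2<K$, \eqref{eq:Phi} and
Lemma~\ref{lem:energy} give $\Phi_k+KE_k\asymp I_k$. Summation proves
\eqref{eq:key}.

\smallskip\noindent\textbf{Regime (R2).}
Sum \eqref{eq:energy} and use Lemma~\ref{lem:sharp}. This bounds $E_n$,
$\sum\norm{v_k}^2$, $\sum Q_k$ and $\sum P_k$ by a multiple of $I_m$. Then
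\eqref{eq:dist} gives such an upper bound for $\Phi_n$, and \eqref{eq:Phi} gives
one for $\norm{x_n-\hat x}^2$.

\smallskip\noindent\textbf{Regime (R4).}
As in \cite{LLRW}, the identity $(I+t_kA_kA_k^*)D_k=r_k$ gives
$\norm{D_k}\ge q\norm{r_k}$. By \eqref{eq:gain} and \eqref{eq:safe},
\[
\norm{x_{k+1}-\hat x}^2+2q(q-\bar\eta)\,t_k\norm{r_k}^2
\le(\norm{x_k-\hat x}+\theta_k)^2 .
\]
Thus $d_k:=\norm{x_k-\hat x}+\Theta_k$ satisfies
$d_{k+1}^2+2q(q-\bar\eta)t_k\norm{r_k}^2\le d_k^2$. As $d_m^2\le2I_m$, this bounds
the sum in \eqref{eq:key}. It also shows that $\Theta_n\le d_m$ and that all
$x_k,w_k$ of the segment lie within distance $d_m$ of $\hat x$. Hence
$\norm{v_n}\le2d_m$ and $\norm{r_n},\norm{p_n}\le\delta+Cd_m/(1-\eta)$. Finally,
$\delta\le\norm{r_m}\le Cd_m/(1-\bar\eta)$ by Lemma~\ref{lem:basic} c), and
$t_nC^2\le(1-q)/q$. This bounds $I_n$.
\end{proof}

Our last assumption concerns the initial guess. It is void if $\rho=\infty$.

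\begin{itemize}
\item[(A4)] $5\varrho<\rho$, where
$\varrho^2:=M\big[\big(1+2t_0C^2(1-\bar\eta)^{-2}\big)\norm{x_0-x^\star}^2
+\Theta_0^2\big]$ and $\varrho\ge0$.
\end{itemize}

\begin{propo}\label{prop:bound}
Let (A1)--(A4) and one of (R1)--(R4) hold, and let $\delta\ge0$. Then Algorithm~1
is well defined, all its iterates $x_k,w_k$ lie in the closed ball
$\overline B_{5\varrho}(x^\star)\subset B$, and
$\sum_{k<k^*}t_k\norm{r_k}^2\le\varrho^2$.
\end{propo}

\begin{proof}
We have $\norm{x_0-x^\star}\le\varrho$, so we may assume $k^*>0$. Take
$\hat x=x^\star$. Lemma~\ref{lem:basic} c) gives $MI_0\le\varrho^2$. Suppose that
the iterates up to index $n$ lie in $B$ and that the algorithm does not stop at
$n$. By \eqref{eq:key}, $I_n\le\varrho^2$, and by \eqref{eq:closed},
$\norm{s_n}\le\varrho$. Hence $\norm{v_{n+1}}\le2\varrho$,
$\norm{x_{n+1}-x^\star}\le3\varrho$ and $\norm{w_{n+1}-x^\star}\le5\varrho$. The
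inclusion follows by induction, and \eqref{eq:key} then bounds the sum.
\end{proof}

\subsection{A strong convergence result}\label{ssec:conv}

The next lemma does not require $s_k$ to be an LM step. This will allow us to
apply it to limits of noisy runs as well.

\begin{lemma}\label{lem:cauchy}
Let $(x_k)_{k\ge-1}$ and $w_k=x_k+\alpha_kv_k$, with $\alpha_k\in[0,\alpha]$, be
infinite sequences in a closed bounded subset of $B$. Suppose that
$s_k:=x_{k+1}-w_k$ and $r_k:=F(w_k)-y$ satisfy \eqref{eq:closed} and
$\sum_kt_k\norm{r_k}^2<\infty$. Then $(x_k)$ and $(w_k)$ converge strongly to the
same solution of \eqref{eq:ip}.
\end{lemma}

\begin{proof}
Since $\norm{v_{k+1}}\le\alpha\norm{v_k}+\norm{s_k}$ and
$\sum\norm{s_k}^2<\infty$, we have $\sum\norm{v_k}^2<\infty$. So
$\mu_k:=2\norm{v_k}^2+9t_k\norm{r_k}^2$ is summable.

Given $m<n$, choose $l\in[m,n]$ with the least $\norm{r_l}$, and put
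$\varphi_k:=\norm{x_k-w_l}^2$. For $m\le k<n$ we have
$\norm{F(w_l)-F(w_k)}\le2\norm{r_k}$. Thus \eqref{eq:closed} gives
\[
\big|\varphi_{k+1}-\norm{w_k-w_l}^2\big|
=\big|\norm{s_k}^2+2\ip{s_k}{w_k-w_l}\big|\le9t_k\norm{r_k}^2 .
\]
By \eqref{eq:w},
$|\varphi_{k+1}-\varphi_k|\le\alpha|\varphi_k-\varphi_{k-1}|+\mu_k$. If $d$ is the
diameter of the set containing the sequences, then
$|\varphi_m-\varphi_{m-1}|\le2d\norm{v_m}$. Summation and
$\varphi_l\le\norm{v_l}^2$ yield
\[
\max\{\varphi_m,\varphi_n\}
\le\varphi_l+\sum_{k=m}^{n-1}|\varphi_{k+1}-\varphi_k|
\le\sup_{k\ge m}\norm{v_k}^2
+\frac1{1-\alpha}\Big(2d\norm{v_m}+\sum_{k\ge m}\mu_k\Big).
\]
The right-hand side tends to zero as $m\to\infty$. Hence $(x_k)$ is a Cauchy
sequence with a limit $\bar x\in B$, and $w_k\to\bar x$ because $v_k\to0$. Since
$\sum t_k=\infty$, we have $\liminf\norm{r_k}=0$. By continuity, $F(\bar x)=y$.
\end{proof}

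\begin{theorem}[Convergence]\label{th:conv}
Let (A1)--(A4) and one of (R1)--(R4) hold, and let $\delta=0$. Then either
Algorithm~1 stops at a solution $w_{k^*}$ of \eqref{eq:ip}, or $(x_k)$ and
$(w_k)$ converge strongly to a solution $\bar x\in B$.
\end{theorem}

\begin{proof}
If $k^*<\infty$, then $F(w_{k^*})=y$ by Step [2]. Otherwise
Proposition~\ref{prop:bound} and Lemma~\ref{lem:basic} e) verify the hypotheses
of Lemma~\ref{lem:cauchy}.
\end{proof}

\subsection{Regularization properties}\label{ssec:reg}

\begin{propo}[Stopping index]\label{prop:stop}
Let (A1)--(A4) and one of (R1)--(R4) hold, and let $\delta>0$. Then $k^*$ is
finite and $\sum_{k<k^*}\la_k^{-1}\le\varrho^2/(\tau\delta)^2$. If
$\la_k=\la_0\kappa^{-k}$ with $\kappa>1$, then
\[
k^*\le\log_\kappa\Big(1+\frac{(\kappa-1)\la_0\varrho^2}{\tau^2\delta^2}\Big).
\]
\end{propo}

\begin{proof}
Combine Proposition~\ref{prop:bound} with $\norm{r_k}>\tau\delta$ for $k<k^*$ and
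with $\sum t_k=\infty$.
\end{proof}

To pass to the limit $\delta\to0$ we need one more property. It is automatic if
$X$ or $Y$ is finite dimensional.

\begin{itemize}
\item[(A5)] Either $A:B\to\mathcal L(X,Y)$ is continuous, or every $A(x)$ is
compact.
\end{itemize}

Let $0<\delta_j\to0$ and $\norm{y^{\delta_j}-y}\le\delta_j$. For each $j$ consider
a run of Algorithm~1 with data $y^{\delta_j}$, marked by a superscript $j$, with
stopping index $k_j^*$. The initial guess, the multipliers and the constants of
the regime are the same for all $j$. The inertial parameters may depend on $j$.

\begin{propo}[Stability]\label{prop:stab}
Let (A1)--(A5) and one of (R1)--(R4) hold. Every subsequence of the runs has a
further subsequence along which $k_j^*$ tends to some
$n\in\{0,1,\dots,\infty\}$ and, for each finite $k\le n$, the quantities
$\alpha_k^j$, $x_k^j$ and $w_k^j$ converge strongly.
\end{propo}

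\begin{proof}
First arrange that $k_j^*\to n$. The $\alpha_k^j$ lie in a compact interval. By
induction on $k$ and a diagonal argument, it suffices to prove the following: if
$k<n$ and $w_k^j\to w$, then $(s_k^j)_j$ has a strongly convergent subsequence.
Note that $w\in B$ by Proposition~\ref{prop:bound}.

If $A$ is continuous, the claim follows from the formula in Step [3]. Suppose
instead that $A(w)$ is compact. By \eqref{eq:closed} the $s_k^j$ are bounded, so
we may assume $s_k^j\rightharpoonup s$. For a small fixed $\beta>0$, the points
$z^j:=w+\beta(s_k^j-s)$ lie in $B$. Compactness gives $A(w)(z^j-w)\to0$, so
$F(z^j)\to F(w)$ by \eqref{eq:equiv}. Also $F(w_k^j)\to F(w)$. Now
\eqref{eq:closed} gives $\ip{s_k^j}{z^j-w_k^j}\to0$. Hence
$\ip{s_k^j}{s_k^j-s}\to0$, and $s_k^j\to s$ strongly.
\end{proof}

\begin{theorem}[Semi-convergence]\label{th:semi}
Let (A1)--(A5) and one of (R1)--(R4) hold. Then every subsequence of
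$(w^j_{k_j^*})_j$ has a further subsequence that converges strongly to a solution
of \eqref{eq:ip} in $B$. In particular, the distance from $w^j_{k_j^*}$ to the
solution set tends to zero.

Suppose in addition that $A$ is continuous, that Step [1] makes each $w_k$ a fixed
continuous function of $(x_{k-1},x_k)$ (as any a priori choice of $\alpha_k$
does), and that the exact-data run does not stop. Then the whole sequence
converges to the limit $\bar x$ of Theorem~\ref{th:conv}.
\end{theorem}

\begin{proof}
Take a subsequence as in Proposition~\ref{prop:stab}, and mark limits as
$j\to\infty$ by a tilde.

\smallskip\noindent\textbf{Case 1: $n<\infty$.}
Then $k_j^*=n$ for large $j$, so $w^j_{k_j^*}\to\tilde w_n$. Since
$\norm{F(w_n^j)-y}\le(\tau+1)\delta_j$, the limit is a solution.

\smallskip\noindent\textbf{Case 2: $n=\infty$.}
The inequalities \eqref{eq:closed} pass to the limit. By
Proposition~\ref{prop:bound}, the limit sequences lie in
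$\overline B_{5\varrho}(x^\star)$ and
$\sum_kt_k\norm{\tilde r_k}^2\le\varrho^2$. Lemma~\ref{lem:cauchy} shows that
$\tilde x_k$ converges to a solution $\hat x\in B$.

We claim that $t_k\norm{\tilde p_k}^2\to0$. In (R1)--(R3) this follows from
Lemma~\ref{lem:basic} d), which also passes to the limit, and from
$t_{k+1}\le2t_k$. In (R4) it holds because $(t_k)$ is bounded. Consequently
$\tilde I_k(\hat x)\to0$.

For fixed $m$ and large $j$, apply Proposition~\ref{prop:key} to the segment
$[m,k_j^*]$ of the $j$-th run. It gives
\[
\limsup_{j\to\infty}\norm{w^j_{k_j^*}-\hat x}^2
\le2\limsup_{j\to\infty}I^j_{k_j^*}(\hat x)\le2M\tilde I_m(\hat x).
\]
Letting $m\to\infty$ proves $w^j_{k_j^*}\to\hat x$.

\smallskip
Under the additional hypotheses, induction shows that $\tilde x_k$ and
$\tilde w_k$ are the exact-data iterates. Case~1 is then impossible, and
$\hat x=\bar x$ for every subsequence.
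\end{proof}

\section{A divergent example and the sharp threshold}\label{sec:sharp}

Consider exact data and a constant inertial parameter $\alpha\in[0,1)$. Let
$\eta_c(\alpha)$ be the supremum of all $\eta\in[0,1)$ with the following
property: for every problem satisfying (A1) and (A2) with $\rho=\infty$, every
constant multiplier $\la>0$ and every $x_0$, Algorithm~1 stops at a solution or
converges strongly to one.

\begin{propo}\label{prop:ex}
Let $\gamma>2$, and let $\alpha<1$ be sufficiently close to $1$. There are $\la>4$
and an injective $C^\infty$ map $F:\R^2\to\R^2$ with $F(0)=0$ such that:
\begin{itemize}
\item[a)] (A1) and (A2) hold on $\R^2$ with $A=F'$, $C=2$ and
$\eta\le\gamma\sqrt{1-\alpha}$;
\item[b)] for $y=0$, $\delta=0$, $x_0=(1,0)$, $\alpha_k\equiv\alpha$ and
$\la_k\equiv\la$, Algorithm~1 does not stop and $\norm{x_k}\to\infty$.
\end{itemize}
\end{propo}

\begin{proof}
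Identify $\R^2$ with $\mathbb C$ and put $\vartheta:=\sqrt{1-\alpha}$. We first
construct the orbit and then the operator.

\smallskip\noindent\textbf{The orbit.}
For $z=r\mathrm e^{\mathrm i\vartheta}$ with $1<r<1+\vartheta^3$, let
\[
\zeta:=-\frac{(z-1)(z-\alpha)}{(1+\alpha)z-\alpha}.
\]
As $\vartheta\to0$ we have
\[
z-1=\mathrm i\vartheta\big(1+\tfrac12\mathrm i\vartheta+O(\vartheta^2)\big),\qquad
z-\alpha=\mathrm i\vartheta\big(1-\tfrac12\mathrm i\vartheta+O(\vartheta^2)\big),
\]
and the denominator equals $1+2\mathrm i\vartheta+O(\vartheta^2)$. Hence
\[
\zeta=|\zeta|\mathrm e^{-\mathrm i\psi},\qquad
|\zeta|=\vartheta^2(1+O(\vartheta^2)),\qquad\psi=2\vartheta+O(\vartheta^2).
\]
Define
\begin{equation}\label{eq:orbit}
x_{-1}=x_0=1,\qquad w_k=(1+\alpha)x_k-\alpha x_{k-1},\qquad
x_{k+1}=(1-\zeta)w_k .
\end{equation}
By the definition of $\zeta$, one characteristic root of this recursion is $z$.
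The other is $z'=\alpha(1-\zeta)/z$, and $0<|z'|<1$. Thus $x_k=cz^k+c'(z')^k$,
where $c\ne0$ because $x_{-1}=x_0\ne0$. Hence $|x_k|\to\infty$ and
$|w_k|\to\infty$.

Each $w_k$ is a polynomial in $\zeta$ with value $1$ at $\zeta=0$, and $\zeta$ is
a non-constant rational function of $z$. By avoiding countably many values of $r$
we therefore ensure that $w_k\ne0$ for all $k$.

\smallskip\noindent\textbf{The operator.}
The set $W=\{w_k:k\ge0\}$ meets every bounded set in finitely many points. Choose
pairwise disjoint closed discs, with centers $w\in W$ and radii $d_w\in(0,1]$,
that do not contain $0$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$
near $0$, zero on $[1,\infty)$, and such that $|s\chi'(s)|\le\vartheta$. A slowly
varying cutoff in the variable $\log s$ has these properties. Set
\[
\phi(x):=\sum_{w\in W}\chi\Big(\frac{|x-w|}{d_w}\Big)(x-w),\qquad
F(x):=x+(\mathrm e^{\mathrm i\psi}-1)\phi(x).
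\]
Then $F$ is smooth and $F(0)=0$. At every point, $\phi'(x)$ differs from a matrix
$\beta I$ with $\beta\in[0,1]$ by a matrix of norm at most $\vartheta$. Therefore
\[
\norm{F'(x)-I}\le\psi(1+\vartheta),\qquad
\norm{F'(x)-F'(x')}\le\psi(1+2\vartheta).
\]
For small $\vartheta$ we get $\norm{F'}\le2$. Integration along segments shows
that $F$ is injective and satisfies (A2) with
\[
\eta=\frac{\psi(1+2\vartheta)}{1-\psi(1+\vartheta)}
=2\vartheta+O(\vartheta^2)\le\gamma\vartheta .
\]
Finally, $F(w_k)=w_k$, and $F'(w_k)$ is multiplication by
$\mathrm e^{\mathrm i\psi}$. Take $\la:=|\zeta|^{-1}-1$, which exceeds $4$ for
small $\vartheta$. Step [3] gives
$s_k=-\mathrm e^{-\mathrm i\psi}w_k/(1+\la)=-\zeta w_k$, so Algorithm~1 generates
the orbit \eqref{eq:orbit}.
\end{proof}

\begin{theorem}[Sharp threshold]\label{th:sharp}
For all $\alpha\in[0,1)$ we have
$\eta_c(\alpha)\ge\min\{\frac1{20},\frac15\sqrt{1-\alpha}\}$. Moreover,
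\[
\lim_{\alpha\to1}\frac{\eta_c(\alpha)}{\sqrt{1-\alpha}}=2 .
\]
\end{theorem}

\begin{proof}
Let $\eta\le\min\{\frac1{20},\frac15\sqrt{1-\alpha}\}$. Take $\kappa=1$,
$\underline\alpha=\alpha$ and $\tau=21$, so that $\bar\eta\le0.1$. The left-hand
side of the inequality in (R1) is at most $1.6$, and the right-hand side is at
least $1.8$. Theorem~\ref{th:conv} gives the first claim.

Given $0<\gamma<2$, choose $\tau$ with $\gamma<2\sqrt{1-1/\tau}$.
Theorem~\ref{th:conv} in regime (R2) gives
$\eta_c(\alpha)\ge\gamma\sqrt{1-\alpha}$ whenever $1-\alpha\le\eps_0$. For
$\gamma>2$, Proposition~\ref{prop:ex} gives
$\eta_c(\alpha)\le\gamma\sqrt{1-\alpha}$ for $\alpha$ near $1$.
\end{proof}

\begin{remark}
The example satisfies assumptions (A1)--(A6) of \cite{LLRW}, with $q=\frac12$ and
an arbitrarily large ball. So the safeguard cannot be deleted from
\cite[Theorem~2.9]{LLRW} without some other condition. The example is consistent
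with Remark~\ref{rem:reg} c), where the neighborhood of convergence depends on
the modulus of continuity of $F'$. It also shows that the discrepancy principle
can fail to stop above the threshold: take $y^\delta=0$ and
$0<\tau\delta<\min_k|w_k|$.
\end{remark}

\section{Final remarks and conclusions}\label{sec:final}

The inLM method converges strongly and regularizes without summable extrapolation
steps (Theorems~\ref{th:conv} and~\ref{th:semi}), and geometrically decaying
multipliers give a logarithmic stopping index (Proposition~\ref{prop:stop}). When
only the cone constant is known, the admissible constant inertia is governed
asymptotically by the relation $1-\alpha>\eta^2/4$ (Theorem~\ref{th:sharp}).

The results have some limits. The number $\eps_0$ comes from an argument by
contradiction and is not explicit, and the explicit constants in (R1) are not
optimized. On a ball of finite radius, (A4) asks for a closer initial guess than
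\cite{LLRW} does, and in (R4) also for a small sum $\sum_k\theta_k$. The
logarithmic stopping index is due to the multipliers; we do not prove that
inertia reduces the number of steps. The exact value of $\eta_c(\alpha)$ for a
fixed $\alpha$ is not determined here.

\end{document}
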